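\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\inv}{{\phi^\star}^{-1}}
\newcommand{\invY}{{\phi_+^\star}^{-1}}
\newcommand{\gen}{\textup{gen-err}_{\Pm}(\A,S)}

\begin{document}

\title{From Functional Bounds to Measure Inequalities by Truncating a Supremum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Esposito and Gastpar that turns a
bound on a functional into a bound on expectations in terms of its
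Legendre-Fenchel dual. The proof truncates one supremum at a positive point
and concludes with one chain of inequalities. It does not evaluate the dual of
the bounding function, and it uses no continuity, strict monotonicity or
inversion formula for that dual. Convexity suffices in place of strong
convexity. We also include the converse and the applications to generalisation
error and to transportation-cost inequalities.
\end{abstract}

\section{Introduction}
The expected generalisation error of a learning algorithm can be controlled by
how much its output reveals about the training data. Bounds of this kind are
known for Mutual Information \cite{RZ,XR}, for $\varphi$-Divergences \cite{JHW}
and for other convex measures of dependence \cite{LN}. Esposito and Gastpar
\cite[Thm.~1]{EG} isolated an implication that underlies both such bounds and
the transportation-cost inequalities of Bobkov and G\"otze \cite{BG}: under a
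positivity condition, if $\psi(\lambda f)\leq\phi(\lambda)$ for all
$\lambda>0$, then $\nu(f)\leq\inv(\psi^\star(\nu))$.

Three routes to results of this type are in use. One can substitute the optimal
$\lambda$ into Fenchel's inequality \cite{EG}, apply a variational formula for
the inverse of a dual \cite{Rio,BLM,Pin}, or use the fact that duality reverses
order and then invert \cite{GL,AH}. To reach the statement of \cite{EG}, each
route needs a regularity property of $\phi^\star$, either continuity or strict
monotonicity.

In this work we remove that step. The positivity condition supplies a point
$\lambda_0>0$, and we truncate the supremum defining $\phi^\star$ at
$\lambda_0$ rather than at the customary point $0$. The conclusion can then be
read off a sign. The earlier proofs are already short, so the saving is modest
in absolute terms; Remark~\ref{rem:compare} identifies it precisely.

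\section{Background and definitions}
As in \cite{EG}, $\nu(f)$ stands for the integral of $f$ against $\nu$,
$\M(\X)$ for the signed measures on $\X$, and $C_c(\X)$ for the continuous
functions with compact support. The Legendre-Fenchel duals of
$\psi:C_c(\X)\to\R$ and $\phi:\R\to(-\infty,+\infty]$ are
\begin{align}
\psi^\star(\nu)&=\sup_{g\in C_c(\X)}\{\nu(g)-\psi(g)\},\label{eq:psidual}\\
\phi^\star(s)&=\sup_{\lambda\in\R}\{\lambda s-\phi(\lambda)\}.
\label{eq:phidual}
\end{align}
Restricting \eqref{eq:phidual} to $\lambda>0$ gives Young's complementary
function, which we write $\phi_+^\star$.

\begin{definition}
The generalised inverse of $\phi^\star$ is
\begin{equation}
\inv(c)=\inf\{s\geq0:\phi^\star(s)\geq c\},\label{eq:inverse}
\end{equation}
and $\invY$ is defined likewise. For convex $\phi$, the condition
${\phi'}^{-1}(t)>0$ means that $t$ is the slope of $\phi$ at some
$\lambda_0>0$. Where $\phi$ is not differentiable, any subgradient counts as a
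slope.
\end{definition}

The statement of \cite[Thm.~1]{EG} prints $\phi(s)$ in place of
$\phi^\star(s)$ in \eqref{eq:inverse}. This is a misprint, since the proof and
the corollaries there use $\phi^\star$.\footnote{The printed version is false.
Let $\X$ be a point, $f=1$, $\nu$ the unit mass and
$\psi(\lambda)=\phi(\lambda)=2\lambda^2$. Then $\psi^\star(\nu)=1/8$, and the
conclusion would read $1\leq1/4$.} The range of $s$ is left implicit in
\cite{EG}. Our proof of Theorem~\ref{thm:main} holds word for word whichever
range of real numbers is chosen, and also with a strict inequality in
\eqref{eq:inverse}.

For probability measures $\nu\ll\mu$ with density $r$ and a convex $\varphi$,
let $D_\varphi(\nu\|\mu)=\mu(\varphi(r))$. The choice $\varphi(x)=x\log x$ is
the KL-Divergence $D(\nu\|\mu)$. If the latter is finite and $g\in L^1(\nu)$,
Jensen's inequality applied to $\nu(\log(e^g/r))$ gives the Donsker-Varadhan
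inequality
\begin{equation}
\nu(g)-D(\nu\|\mu)\leq\log\mu(e^g).\label{eq:DV}
\end{equation}
For bounded $g$, equality holds at $r=e^g/\mu(e^g)$.

\subsection{Optimal Transport Theory}
Let $\mu,\nu$ be probability measures on a Polish space $(\X,d)$. Their
Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\pi(d)$ over their
couplings $\pi$. Let $\mathcal{L}_\mu$ be the set of bounded $1$-Lipschitz
functions with $\mu(f)=0$. The Kantorovich-Rubinstein theorem
\cite[Thm.~1.14]{Vil} states that
\begin{equation}
W_1(\mu,\nu)=\sup_{f\in\mathcal{L}_\mu}\nu(f).\label{eq:KR}
\end{equation}
Both \eqref{eq:DV} and \eqref{eq:KR} are used only in the applications.

\subsection{Learning Theory}
An algorithm $\A$ receives $S=(Z_1,\ldots,Z_n)\sim\Pm_Z^{\otimes n}$ and
returns a possibly random hypothesis $H$. For a loss $\ell$, set
$L_S(h)=\frac1n\sum_i\ell(h,Z_i)$ and $L_\Pm(h)=\Pm_Z(\ell(h,Z))$. We assume
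that $G=L_S(H)-L_\Pm(H)$ is integrable under the joint law $\Pm_{SH}$ and that
$\Pm_{SH}\ll\Pm_S\Pm_H$. The expected generalisation error is
$\gen=\Pm_{SH}(G)$.

\section{Main Result}
The following is \cite[Thm.~1]{EG}, with strong convexity relaxed to convexity.

\begin{theorem}\label{thm:main}
Let $\phi$ be convex, let $\psi:C_c(\X)\to\R$ have dual
$\psi^\star:\M(\X)\to\R$, and let $f\in C_c(\X)$ satisfy
\begin{equation}
\psi(\lambda f)\leq\phi(\lambda)\quad\text{for all }\lambda>0.\label{eq:hyp}
\end{equation}
If $\nu(f)<+\infty$ and ${\phi'}^{-1}\big(\inv(\psi^\star(\nu))\big)>0$, then
\begin{equation}
\nu(f)\leq\inv(\psi^\star(\nu)).\label{eq:thesis}
\end{equation}
\end{theorem}

\begin{proof}
Let $t=\inv(\psi^\star(\nu))$, which is the slope of $\phi$ at some
$\lambda_0>0$, and let $s$ be any point of the set in \eqref{eq:inverse} whose
infimum is $t$. The concave function $\lambda\mapsto\lambda s-\phi(\lambda)$
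has slope $s-t\geq0$ at $\lambda_0$, so discarding $\lambda<\lambda_0$ does not
change its supremum. Hence
\begin{align}
0\leq\phi^\star(s)-\psi^\star(\nu)
&=\sup_{\lambda\geq\lambda_0}\{\lambda s-\phi(\lambda)-\psi^\star(\nu)\}
\nonumber\\
&\leq\sup_{\lambda\geq\lambda_0}\lambda\,(s-\nu(f)),\label{eq:chain}
\end{align}
because $\lambda\nu(f)\leq\phi(\lambda)+\psi^\star(\nu)$ by \eqref{eq:psidual}
and \eqref{eq:hyp}. As $\lambda_0>0$, this forces $s\geq\nu(f)$, and the
infimum over $s$ gives \eqref{eq:thesis}.
\end{proof}

Truncating at $0$ would not be enough: the supremum of $\lambda(s-\nu(f))$ over
$\lambda>0$ is non-negative whatever the sign of $s-\nu(f)$.

\begin{remark}\label{rem:scalar}
The proof sees $x=\nu(f)$ and $c=\psi^\star(\nu)$ only through the inequalities
\begin{equation}
\lambda x\leq\phi(\lambda)+c\quad\text{for all }\lambda>0.\label{eq:scalar}
\end{equation}
It therefore gives $x\leq\inv(c)$ for any real numbers $x,c$ that satisfy
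\eqref{eq:scalar} and ${\phi'}^{-1}(\inv(c))>0$. In particular, the function
space plays no role, and $\psi^\star$ need only be finite at $\nu$.
\end{remark}

\begin{remark}\label{rem:compare}
The earlier routes also rest on \eqref{eq:scalar}. With $t=\inv(c)$, they
arrive at Theorem~\ref{thm:main} for strongly convex $\phi$ as follows.
\begin{itemize}
\item \emph{Optimal parameter} \cite{EG}. One sets $\lambda=\lambda_0$ and uses
two facts. The first is the Legendre identity
$\phi^\star(t)=\lambda_0t-\phi(\lambda_0)$. The second, tacit in \cite{EG}, is
that the infimum in \eqref{eq:inverse} is attained. It holds because strong
convexity makes $\phi^\star$ finite and hence continuous.
\item \emph{Inversion formula} \cite[p.~159]{Rio}, \cite[Lemma~2.4]{BLM},
\cite[Prop.~1.5]{Pin}. One first proves
\[
\inf_{\lambda>0}\frac{\phi(\lambda)+c}{\lambda}
=\inf\{s\in\R:\phi_+^\star(s)>c\}.
\]
This involves a different dual and a different inverse from those in
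\eqref{eq:thesis}. To pass to \eqref{eq:thesis}, one shows that
$\phi_+^\star=\phi^\star$ on $[t,\infty)$ and that this function is strictly
increasing there (cf.\ \cite[Prop.~A.2]{Pin}).
\item \emph{Order reversal} \cite[Thm.~3.7]{GL}, \cite{AH}. One reads
\eqref{eq:scalar} as $\phi_+^\star(x)\leq c$. Inverting this takes the same two
further steps as in the previous item.
\end{itemize}
Our proof uses a single fact about $\phi^\star$, the truncation, which costs no
more than checking $\phi_+^\star=\phi^\star$ on $[t,\infty)$. The remaining
steps disappear.

The ingredients are classical. The monotonicity of $\lambda s-\phi(\lambda)$
appears, for instance, in the proof of \cite[Prop.~A.2]{Pin}, and
\cite[Prop.~1.5]{Pin} also argues with arbitrary points of a level set. Our
contribution is only the observation that truncating at $\lambda_0$ finishes
the proof. For the variant with $\phi_+^\star$ and the strict inverse, Pinelis'
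argument takes one line and we claim no improvement on it.
\end{remark}

The next example shows that \eqref{eq:chain} does not amount to substituting a
well-chosen $\lambda$ into \eqref{eq:scalar}.

\begin{example}
Let $\phi(\lambda)=\lambda^2/2$ for $|\lambda|\leq1$ and
$\phi(\lambda)=|\lambda|-1/2$ otherwise. Then $\phi^\star(s)=s^2/2$ for
$|s|\leq1$ and $\phi^\star(s)=+\infty$ otherwise. For $c=1$ we have
$t=1=\phi'(1)$, so our proof gives $x\leq1$. Here the infimum in
\eqref{eq:inverse} is not attained. Moreover
$(\phi(\lambda)+1)/\lambda\geq1+1/(2\lambda)$ for every $\lambda>0$, so no
single value of $\lambda$ gives the bound.
\end{example}

The best-known special case is the sub-Gaussian one \cite{BG,RZ,XR}.

\begin{corollary}\label{cor:KL}
Let $\nu\ll\mu$ be probability measures, $f\in L^1(\nu)$ and $\sigma>0$. If
$\log\mu(e^{\lambda f})\leq\sigma^2\lambda^2/2$ for all $\lambda>0$, then
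\begin{equation}
\nu(f)\leq\sqrt{2\sigma^2D(\nu\|\mu)}.
\end{equation}
\end{corollary}

\begin{proof}
We may assume that the divergence is finite. By \eqref{eq:DV}, the inequalities
\eqref{eq:scalar} hold with $x=\nu(f)$, $\phi(\lambda)=\sigma^2\lambda^2/2$ and
any $c>D(\nu\|\mu)\geq0$. The number $t=\inv(c)=\sqrt{2\sigma^2c}$ is the slope
of $\phi$ at $t/\sigma^2>0$. Apply Remark~\ref{rem:scalar} and let
$c\downarrow D(\nu\|\mu)$.
\end{proof}

\section{Generalisation Error Bounds}
We next derive the bound of \cite[Cor.~2]{EG}, writing out the positivity
condition that it inherits from Theorem~\ref{thm:main}.

\begin{corollary}
Let $\varphi,\phi$ be convex and let
$I_\varphi=D_\varphi(\Pm_{SH}\|\Pm_S\Pm_H)$ be finite, with
${\phi'}^{-1}(\inv(nI_\varphi))>0$. If
$\Pm_S\Pm_H(\varphi^\star(\lambda G))\leq\phi(\lambda)/n$ for all $\lambda>0$,
then
\begin{equation}
\gen\leq\frac{\inv(nI_\varphi)}{n}.
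\end{equation}
\end{corollary}

\begin{proof}
Let $r$ be the density of $\Pm_{SH}$ with respect to $\Pm_S\Pm_H$. Integrate
$\lambda Gr\leq\varphi^\star(\lambda G)+\varphi(r)$ against $\Pm_S\Pm_H$ and
multiply by $n$. This gives \eqref{eq:scalar} with $x=n\Pm_{SH}(G)$ and
$c=nI_\varphi$, so Remark~\ref{rem:scalar} applies.
\end{proof}

For Mutual Information, suppose that
$\log\Pm_Z(e^{\lambda(\ell(h,Z)-L_\Pm(h))})\leq\sigma^2\lambda^2/2$ for all $h$
and all $\lambda>0$. Independence gives
$\log\Pm_S\Pm_H(e^{\lambda G})\leq\sigma^2\lambda^2/(2n)$.
Corollary~\ref{cor:KL} then yields the bound of Xu and Raginsky \cite{XR},
\begin{equation}
\gen\leq\sqrt{2\sigma^2I(S;H)/n}.
\end{equation}

\section{Transportation-Cost inequalities}
The equivalence in \cite{EG} is completed by a converse, \cite[Thm.~2]{EG},
which is derived there from the inversion formula for Young functions. Only one
half of that formula is needed. We prove it in place, by the argument of
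\cite[Prop.~1.5]{Pin}.

\begin{theorem}\label{thm:converse}
Let $\N$ be a set of measures on which the pairing $\nu(f)$ is real, let
$J:\N\to[0,\infty)$, and let $\phi\geq0$. If $\nu(f)\leq\invY(J(\nu))$ for all
$\nu\in\N$, then for all $\lambda>0$
\begin{equation}
J^\star(\lambda f):=\sup_{\nu\in\N}\{\lambda\nu(f)-J(\nu)\}\leq\phi(\lambda).
\end{equation}
\end{theorem}

\begin{proof}
Fix $\nu\in\N$ and $\lambda>0$ with $\phi(\lambda)<\infty$. The number
$s=(\phi(\lambda)+J(\nu))/\lambda$ is non-negative and satisfies
$\phi_+^\star(s)\geq\lambda s-\phi(\lambda)=J(\nu)$. Thus
$\nu(f)\leq\invY(J(\nu))\leq s$, that is,
$\lambda\nu(f)-J(\nu)\leq\phi(\lambda)$.
\end{proof}

\begin{remark}
The assumption $J\geq0$ is implicit in \cite{EG}, whose proof applies
\cite[Lemma~2.4]{BLM} at the level $J(\nu)$. It cannot be omitted, as $f=0$,
$J\equiv-1$ and $\phi(\lambda)=\lambda^2/2$ show.
\end{remark}

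Together, the two directions recover the theorem of Bobkov and G\"otze
\cite{BG}: $W_1(\mu,\nu)\leq\sqrt{2\sigma^2D(\nu\|\mu)}$ holds for all
probability measures $\nu\ll\mu$ if and only if
$\log\mu(e^{\lambda f})\leq\sigma^2\lambda^2/2$ for all $f\in\mathcal{L}_\mu$
and $\lambda>0$. The ``if'' part is Corollary~\ref{cor:KL} followed by
\eqref{eq:KR}. For the ``only if'' part, \eqref{eq:KR} provides the hypothesis
of Theorem~\ref{thm:converse} with $\phi(\lambda)=\sigma^2\lambda^2/2$,
$J=D(\cdot\|\mu)$ and $\N$ the probability measures of finite divergence. The
equality case of \eqref{eq:DV} identifies $J^\star(\lambda f)$ as
$\log\mu(e^{\lambda f})$.

\section{Conclusions}
The theorem of Esposito and Gastpar follows from the definitions of the duals
and from one property of concave functions: they do not decrease to the left of
a point of non-negative slope. The positivity condition, which in the original
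proof makes the optimal parameter admissible, serves here to keep a supremum
away from the origin. Used in this way, it makes strong convexity of $\phi$ and
any study of the regularity of $\phi^\star$ unnecessary.

\end{document}
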